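\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\TheName}{\textbf{KnockoffCS}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Sh}{\hat S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Recovery Guarantees for Knockoff-Guided Compressive Sensing:\\ A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

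\begin{abstract}
The \TheName{} procedure of Zhang and Xiong selects the support of a sparse signal with a knockoff filter and refits it by least squares. Their main result bounds the false discovery rate (FDR), the probability of missing a support element, and the reconstruction error. We give a short proof that quotes no result about knockoffs. A reflection reverses the sign of one null statistic, and one auxiliary threshold turns this symmetry into FDR control, with no conditioning, martingale or comparison of leave-one-out thresholds. All the error bounds follow from one union bound for projections of the noise. The original coherence, orthogonality and support-size assumptions are not needed, and the bounds become slightly stronger. The printed statement needs two clarifications: FDR control requires the knockoff+ threshold, and the random threshold in the probability bound must be read as a deterministic cutoff. An example with two variables shows that the statement is false without them.
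\end{abstract}

\section{Introduction}\label{sec:intro}

Compressive sensing seeks a sparse vector $\x\in\mathbb{R}^n$ from noisy linear measurements
\begin{equation}\label{eq:model}
\y=\A\x+\w,\qquad \A\in\mathbb{R}^{m\times n}.
\end{equation}
Once the support of $\x$ is known, least squares estimates its values. Zhang and Xiong~\cite{ZX} propose to find the support with the knockoff filter of Barber and Cand\`es~\cite{BC}. Their main result \cite[Proposition~1, proved as Theorems~2--5]{ZX} says that this controls the FDR, retains the whole support with high probability, and gives an error of order $\sigma\sqrt{s\log n/m}$ for an $s$-sparse signal.

The existing proof has three substantial components. FDR control is imported from the martingale argument of~\cite{BC}. The error is estimated by splitting the normal equations into blocks for true, false and missed indices. The noise terms are then bounded by Bernstein's inequality, in a step that treats the set of false discoveries as fixed although it depends on the noise.

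Our contributions are:
\begin{itemize}
\item \textbf{A Direct Proof of FDR Control:} We define one set $B$ of negative statistics such that any selected index enters $B$ when its sign is reversed. FDR control then reduces to the fact that the uniform weights on $B$ sum to at most one.
\item \textbf{One Inequality for the Error Bounds:} When no support element is missed, $\A(\xh-\x)$ is a projection of the noise. Bounding all such projections at once replaces the block decomposition and Bernstein's inequality, and is valid for a data-dependent support.
\item \textbf{Fewer Assumptions:} Of the four conditions in \cite[Assumption~2]{ZX}, we keep only the lower restricted eigenvalue bound.
\end{itemize}

\section{Related Work}\label{sec:related}

\subsection{Least Squares on a Selected Support}
A weighted union bound over all supports is a standard tool in Gaussian model selection~\cite{BM}. Similar uniform bounds are used for sparse least squares~\cite{RH} and for refitting after selection~\cite{BCh}. Lemma~\ref{lem:noise} is an instance of this method, and we claim no novelty for it.

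\subsection{Statistical Knockoffs and FDR Control}
The sign symmetry in Lemma~\ref{lem:flip} and inequality~\eqref{eq:key} are due to Barber and Cand\`es~\cite{BC}. They condition on the magnitudes of the statistics, sort them, construct a reverse supermartingale, apply optional stopping and evaluate a binomial expectation; see~\cite{Hemerik} for a recent account. The contrasts between variables and their knockoffs, along which we reflect, are central in~\cite{LF}. The role of rotational invariance is noted in~\cite{LB}. The need for the ``$+1$'' in the threshold is also known~\cite{BC,RK}.

The simplest earlier proof that we know, and the closest to ours, is the leave-one-out argument of Barber, Cand\`es and Samworth~\cite{BCS}, used recently in~\cite{Zhang}. It attaches to each index $j$ the threshold $T_j$ obtained by making the $j$th statistic positive. It then conditions on everything except the $j$th sign, and uses a separate lemma, stating that the relevant thresholds $T_j$ and $T_k$ coincide, to sum the resulting fractions. Soloff~\cite{Soloff} also combines a single sign change with a deterministic bound on a sum, for a different procedure and error rate.

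\subsection{Discussion}
We take from~\cite{BCS} the idea of changing one sign at a time. Our simplification is to write down a single auxiliary threshold that does not depend on $j$. The fractions then share a denominator from the outset, and the coincidence lemma is not needed.

\section{\TheName{}: Framework and Conventions}\label{sec:framework}

Throughout, $n\ge2$, $q\in(0,1)$ and $S=\operatorname{supp}(\x)$. We write $\A_j$ for a column of $\A$, and $\A_J$ for the submatrix with columns in $J$.

\subsection{Knockoff Matrix}
As in \cite[Section~3.2]{ZX}, a knockoff matrix is a fixed $\At\in\mathbb{R}^{m\times n}$ such that
\begin{equation}\label{eq:gram}
\At^\top\At=\A^\top\A,\qquad \A^\top\At=\A^\top\A-\mathbf{D},\qquad \mathbf{D}\text{ diagonal}.
\end{equation}
Our results hold for every such matrix, however it is constructed.

\subsection{Support Selection and Signal Estimation}
Define the statistics and their tail counts by
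\[
W_j=|\A_j^\top\y|-|\At_j^\top\y|,\qquad R(t)=|\{j:W_j\ge t\}|,\qquad N(t)=|\{j:W_j\le -t\}|.
\]
Let $\mathcal{W}$ be the set of nonzero values of the $|W_j|$. For an offset $a\in\{0,1\}$, put
\begin{equation}\label{eq:T}
T=\min\{t\in\mathcal{W}: a+N(t)\le qR(t)\},\qquad \Sh=\{j:W_j\ge T\},\qquad S_f=\Sh\setminus S,
\end{equation}
where $\min\emptyset=\infty$. The choice $a=0$ is the plain knockoff threshold, and $a=1$ is knockoff+~\cite{BC}. The FDR is $\E[|S_f|/(|\Sh|\vee1)]$. The estimate $\xh$ minimizes $\|\y-\A\mathbf{z}\|_2$ over vectors $\mathbf{z}$ supported in $\Sh$.

\subsection{Discussion}
\begin{remark}[Reading the Original Statement]\label{rem:reading}
Two points in \cite[Proposition~1]{ZX} must be made precise. Section~\ref{sec:examples} shows that the statement fails otherwise.
\begin{itemize}
\item \textbf{The Adjustment.} The threshold in~\cite{ZX} involves an unspecified adjustment of the ratio $N(t)/(R(t)\vee1)$, with the identity offered as one choice. The theorem of~\cite{BC} invoked for $\mathrm{FDR}\le q$ requires $a=1$. We prove that assertion for $a=1$, and all the others for both offsets.
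\item \textbf{The Random Threshold.} The printed probability bounds contain the random variable $T$, which the original proof treats as a constant below the signal gap $\delta$. We use a deterministic $t\le\delta$ and keep track of the event $\{T\le t\}$. Remark~\ref{rem:free} gives a bound in which no threshold appears.
\end{itemize}
\end{remark}

\section{Main Results}\label{sec:main}

The signal is $s$-sparse, the noise has law $\mathcal{N}(0,\frac{\sigma^2}{m}\mathbf{I}_m)$, each active column is separated from its knockoff by a gap $\delta$, and $\A$ has lower restricted eigenvalue constant $\kappa_{\min}$. Assumptions~\ref{as:1} and~\ref{as:2} below state these conditions formally.

\begin{proposition}[Recovery Guarantees]\label{prop:main}
Suppose that Assumption~\ref{as:1} holds, and write $\varepsilon=\Prob(S\not\subseteq\Sh)$. For parts 2--4, suppose also that Assumption~\ref{as:2} holds, and fix any $K\ge1/\kappa_{\min}$ and $C\ge16$.
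\begin{enumerate}
\item \textbf{FDR Control and Support Recovery.} If $a=1$, then $\mathrm{FDR}\le q$. For either offset and every $t\in[0,\delta]$,
\begin{equation}\label{eq:inclusion}
\Prob(S\not\subseteq\Sh,\ T\le t)\le s\exp\Bigl(-\frac{(\delta-t)^2}{8\sigma^2}m\Bigr).
\end{equation}
In particular, $\varepsilon$ is at most the right-hand side plus $\Prob(T>t)$.

\item \textbf{Reconstruction Error.} With probability at least $1-\varepsilon-n^{-Cs/8}$,
\begin{equation}\label{eq:error}
\|\xh-\x\|_2\le K\sqrt C\,\sigma\bigl(\sqrt s+\sqrt{|S_f|}\bigr)\sqrt{\frac{\log n}{m}}.
\end{equation}

\item \textbf{Refined Reconstruction Error.} Let $q=cs/m$. If $a=0$, take also $C\ge8+8/c$. For every $\eta\in(0,1)$, with probability at least $1-\varepsilon-n^{-Cs/8}-\eta$,
\begin{equation}\label{eq:refined}
\|\xh-\x\|_2\le K\sqrt C\Bigl(1+\sqrt{\frac c\eta}\Bigr)\sigma\sqrt{\frac{s\log n}{m}}.
\end{equation}

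\item \textbf{Expected Reconstruction Error.} Let $q\le cs/m$, and let $G$ be the event that \eqref{eq:error} holds. Then
\begin{equation}\label{eq:expected}
\E\bigl[\|\xh-\x\|_2\,\ind_G\bigr]\le K\sqrt C\bigl(1+\sqrt{c+1}\bigr)\sigma\sqrt{\frac{s\log n}{m}}.
\end{equation}
\end{enumerate}
\end{proposition}

This contains all four parts of \cite[Proposition~1]{ZX}, read as in Remark~\ref{rem:reading}. That result asks for some constant $C>2/\log2$ and has $K=1/(\kappa_{\min}^2-\gamma)$, where $\gamma>0$ is a coherence constant. Its bounds are meaningful only if $\gamma<\kappa_{\min}^2$. Unit columns force $\kappa_{\min}\le1$, so this $K$ exceeds $1/\kappa_{\min}$ and is allowed above. The original has $4s$ in place of $s$ in \eqref{eq:inclusion}, and subtracts a further term $n^{-C|S_f|/8}$ from the probabilities in parts 2 and 3. The indicator in \eqref{eq:expected} expresses its proviso that the reconstruction bound holds.

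Put $\tau=\sigma/\sqrt m$. The proofs use the invariance of the law of $\w$ under orthogonal maps and two elementary Gaussian facts:
\begin{equation}\label{eq:gauss}
\Prob\bigl(\mathcal{N}(0,1)\ge z\bigr)\le\tfrac12e^{-z^2/2}\quad(z\ge0),\qquad \E\exp(\chi_r^2/4)=2^{r/2}.
\end{equation}

\subsection{Support Recovery via FDR Control}

\begin{assumption}[Assumption~1 of \cite{ZX}]\label{as:1}
The matrices satisfy \eqref{eq:gram}, and the following conditions hold.
\begin{itemize}
\item \textbf{(A1.1) Measurement Matrix:} The columns of $\A$ and $\At$ are unit vectors. For some $\delta>0$ and all $j\in S$, the numbers $\alpha_j=\A_j^\top\A\x$ and $\beta_j=\At_j^\top\A\x$ satisfy $|\alpha_j|\ge|\beta_j|+\delta$.
\item \textbf{(A1.2) Sparsity:} $|S|\le s$, where $1\le s\le m$.
\item \textbf{(A1.3) Noise:} $\w\sim\mathcal{N}(0,\tau^2\mathbf{I}_m)$.
\end{itemize}
\end{assumption}

\begin{theorem}[False and Missed Discoveries]\label{thm:support}
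Under Assumption~\ref{as:1}, part 1 of Proposition~\ref{prop:main} holds, and
\begin{equation}\label{eq:meanfalse}
\E|S_f|\le qm+1-a.
\end{equation}
\end{theorem}

We begin with the symmetry. Let $W^{(j)}$ be the vector $W=(W_1,\dots,W_n)$ with the sign of its $j$th entry reversed.

\begin{lemma}[Reflection]\label{lem:flip}
For each $j\notin S$, the vectors $W^{(j)}$ and $W$ have the same law. Moreover, $|\Sh|\le m$ always.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
By \eqref{eq:gram}, the vector $\bv_j=\A_j-\At_j$ is orthogonal to $\A_j+\At_j$, and to $\A_k$ and $\At_k$ for all $k\ne j$. The reflection $\bH$ in $\bv_j^\perp$ (the identity if $\bv_j=0$) therefore exchanges $\A_j$ with $\At_j$ and fixes all other columns. As $\bH^\top=\bH$, replacing $\y$ by $\bH\y$ turns $W$ into $W^{(j)}$. If $j\notin S$, then $\bH\y=\A\x+\bH\w$ has the law of $\y$.

For $j\in\Sh$ we have $W_j\ne0$, so $\bv_j\neq0$. These vectors are pairwise orthogonal in $\mathbb{R}^m$, so there are at most $m$ of them.
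\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
\emph{False discoveries.} Define the following functions of $W$:
\[
T^*=\min\bigl\{t\in\mathcal{W}: a+N(t)-1\le q\,(R(t)+1)\bigr\},\qquad
B=\{k:W_k\le-T^*\},\qquad
b_j=\frac{\ind\{j\in B\}}{|B|\vee1}.
\]
Suppose that $j\in\Sh$, so that $T\le W_j$. Reversing the sign of $W_j$ leaves $\mathcal{W}$ unchanged. At every $t\le W_j$ it raises $N(t)$ by one and lowers $R(t)$ by one. For these $t$, the condition defining $T^*(W^{(j)})$ is thus exactly the condition defining $T$. Hence $T^*(W^{(j)})=T$, and $B(W^{(j)})$ consists of $j$ and the $N(T)$ indices with $W_k\le-T$. Consequently
\[
\frac{\ind\{j\in\Sh\}}{1+N(T)}\le b_j(W^{(j)}),
\]
an inequality that is trivial when $j\notin\Sh$. Sum over $j\notin S$ and apply Lemma~\ref{lem:flip}:
\begin{equation}\label{eq:key}
\E\frac{|S_f|}{1+N(T)}\le\sum_{j\notin S}\E\,b_j(W^{(j)})=\E\sum_{j\notin S}b_j(W)\le1.
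\end{equation}
Whenever $S_f\ne\emptyset$, definition \eqref{eq:T} gives $1+N(T)\le q|\Sh|+1-a$. So \eqref{eq:key} yields $\mathrm{FDR}\le q$ for $a=1$. Since $|\Sh|\le m$, it also yields \eqref{eq:meanfalse}.

\emph{Missed discoveries.} For $j\in S$,
\[
W_j\ge\min_{\pm}\ \bigl(\operatorname{sign}(\alpha_j)\A_j\pm\At_j\bigr)^\top\y .
\]
The two variables on the right are Gaussian, with means $|\alpha_j|\pm\beta_j\ge\delta$ and standard deviations at most $2\tau$. By \eqref{eq:gauss},
\begin{equation}\label{eq:tail}
\Prob(W_j<t)\le e^{-(\delta-t)^2/(8\tau^2)}\qquad(t\le\delta).
\end{equation}
If $S\not\subseteq\Sh$ and $T\le t$, then $W_j<t$ for some $j\in S$. A union bound gives \eqref{eq:inclusion}.
\end{proof}

\subsection{FDR Control and Reconstruction Error}

\begin{assumption}[Lower Restricted Eigenvalue Bound]\label{as:2}
There is $\kappa_{\min}>0$ such that $\|\A\mathbf{u}\|_2\ge\kappa_{\min}\|\mathbf{u}\|_2$ for every $\mathbf{u}$ with at most $m$ nonzero entries.
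\end{assumption}

\begin{theorem}[Reconstruction Error Bounds]\label{thm:error}
Under Assumptions~\ref{as:1}--\ref{as:2}, let $K\ge1/\kappa_{\min}$ and $C\ge16$. With probability at least $1-\varepsilon-n^{-Cs/8}$,
\begin{equation}\label{eq:master}
\|\xh-\x\|_2^2\le K^2\tau^2\bigl(Cs+8|S_f|\bigr)\log n .
\end{equation}
Consequently, parts 2 and 3 of Proposition~\ref{prop:main} hold.
\end{theorem}

Let $\bP_J$ be the orthogonal projection onto the column space of $\A_J$, with $\bP_\emptyset=0$.

\begin{lemma}[Projected Noise]\label{lem:noise}
With probability at least $1-n^{-Cs/8}$, all sets $J\subseteq\{1,\dots,n\}$ satisfy
\[
\|\bP_J\w\|_2^2\le\tau^2\bigl(8|J|+Cs/2\bigr)\log n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For fixed $J\ne\emptyset$, the variable $\|\bP_J\w\|_2^2/\tau^2$ is $\chi_r^2$ with $r\le|J|$. By Markov's inequality for $\exp(\chi_r^2/4)$, the bound fails for $J$ with probability at most $(\sqrt2/n^2)^{|J|}\,n^{-Cs/8}$. Finally,
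\[
\sum_{J\ne\emptyset}(\sqrt2/n^2)^{|J|}=(1+\sqrt2/n^2)^n-1<1,
\]
because the middle expression is below $0.84$ for $n=2$, and at most $e^{\sqrt2/3}-1<0.61$ for $n\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
If $S\subseteq\Sh$, then $\A\xh=\bP_{\Sh}\y=\A\x+\bP_{\Sh}\w$, and $\xh-\x$ is supported in $\Sh$. Since $|\Sh|\le m$, Assumption~\ref{as:2} gives
\[
\|\xh-\x\|_2\le K\|\bP_{\Sh}\w\|_2 .
\]
Now \eqref{eq:master} follows from Lemma~\ref{lem:noise} with $J=\Sh$, because $8|\Sh|\le Cs/2+8|S_f|$.

Part 2 follows from $Cs+8|S_f|\le C(\sqrt s+\sqrt{|S_f|})^2$. In part 3, inequality \eqref{eq:meanfalse} gives $8\,\E|S_f|\le8(cs+1-a)\le Ccs$. By Markov's inequality, $8|S_f|\le Ccs/\eta$ with probability at least $1-\eta$. Substituting this in \eqref{eq:master} gives \eqref{eq:refined}.
\end{proof}

\subsection{Expected Reconstruction Error and FDR Level}

\begin{theorem}[Expected Reconstruction Error]\label{thm:expected}
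Under Assumptions~\ref{as:1}--\ref{as:2}, part 4 of Proposition~\ref{prop:main} holds.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:expected}]
As in~\cite{ZX}, integrate \eqref{eq:error} over $G$ and use Jensen's inequality. By \eqref{eq:meanfalse}, $\E\sqrt{|S_f|}\le\sqrt{cs+1}\le\sqrt{(c+1)s}$.
\end{proof}

This completes the proof of Proposition~\ref{prop:main}.

\section{Examples and Scope}\label{sec:examples}

Nothing in this section is needed for the proof above.

\subsection{An Example with Two Variables}
Take $m=4$, $n=2$, $[\A\ \At]=\mathbf{I}_4$ and $\x=(\delta,0)^\top$. All assumptions of~\cite{ZX} hold, with $s=\kappa_{\min}=1$ and any $\gamma\in(0,1)$. The statistics are
\[
W_1=|\delta+w_1|-|w_3|,\qquad W_2=|w_2|-|w_4|.
\]

\paragraph{The plain threshold does not control the FDR.}
Both statistics are positive with a probability $p>0$ that does not depend on $q$. On that event the rule with $a=0$ selects both indices. Hence $\mathrm{FDR}\ge p/2$, which exceeds $q$ for small $q$.

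\paragraph{The support bound needs a condition on the threshold.}
Let $a=1$ and $q<1/2$. Since $R(t)\le2$, no $t$ satisfies \eqref{eq:T}, so $T=\infty$ and $\Sh=\emptyset$. Thus $\Prob(S\subseteq\Sh)=0$ however large $\delta/\sigma$ is, while the printed lower bound $1-4s\exp(-(\delta-T)^2m/(8\sigma^2))$ equals $1$. Here $\|\xh-\x\|_2=\delta$ can be arbitrarily large, so the proviso in part 4 cannot be dropped either.

\subsection{Remarks on the Hypotheses}

\begin{remark}[A Bound without the Threshold]\label{rem:free}
Under Assumption~\ref{as:1}, if $q|S|\ge a$, then
\[
\varepsilon\le n\exp\Bigl(-\frac{\delta^2m}{32\sigma^2}\Bigr).
\]
To see this, assume $S\ne\emptyset$. For $k\notin S$ we have $|W_k|\le|\bv_k^\top\y|=|\bv_k^\top\w|$ and $\|\bv_k\|_2\le2$. So $\Prob(W_k\le-\delta/2)\le e^{-\delta^2/(32\tau^2)}$. By \eqref{eq:tail}, the same bound holds for $\Prob(W_j<\delta/2)$ when $j\in S$. Outside these $n$ events, $t_0=\min_{j\in S}W_j$ lies in $\mathcal{W}$ and satisfies $N(t_0)=0$ and $R(t_0)\ge|S|$. Then $T\le t_0$, and so $S\subseteq\Sh$.
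\end{remark}

\begin{remark}[Fewer Measurements than Unknowns]\label{rem:under}
Suppose that $m<n$ and Assumption~\ref{as:2} holds. Any $m$ columns of $\A$ then span $\mathbb{R}^m$. Since $\bv_j$ is orthogonal to all $\A_k$ with $k\ne j$, it vanishes. Thus $\At=\A$, and (A1.1) forces $\x=0$. Parts 2--4, both here and in~\cite{ZX}, therefore concern nonzero signals only when $m\ge n$. Our proof makes no use of this degeneracy and holds for all $m$ and $n\ge2$.
\end{remark}

\section{Discussion and Conclusions}

With the two clarifications in Remark~\ref{rem:reading}, the guarantees for \TheName{} follow from a reflection, one auxiliary threshold and Gaussian union bounds. The proof of \eqref{eq:key} uses only that $W^{(j)}$ and $W$ have the same law for null $j$, and it allows ties and zeros. It therefore applies unchanged to other fixed-X statistics~\cite{BC} and to model-X statistics~\cite{CFJL}. By Remark~\ref{rem:under}, a reconstruction guarantee for nonzero signals with $m<n$ would need hypotheses different from those of~\cite{ZX}, and we do not claim one.

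\end{document}
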